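# Finite-Sample Validity and Optimality of Heavy-Tailed Combination Tests under Extreme Value Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Heavy-tailed combination tests with tail index $\gamma\le1$ are known to control the type-I error under multivariate regularly varying (MRV) copulas, but only as the level tends to zero. We remove this limit for extreme value copulas, a class that realizes every MRV tail dependence structure. For every number of p-values, every choice of weights and every level, independence is the least favorable extreme value copula for the harmonic mean p-value and for all Pareto combination tests with $\gamma\le1$. Calibration under independence is therefore exactly valid. The calibrated harmonic mean is also nearly the best possible rule: whenever any valid symmetric monotone rule reports a small value $M$, it reports at most $M/\{1-M\log(en/M^2)\}$. Validity comes from a comparison inequality for max-stable laws, which states that the convex order of spectral measures is equivalent to the ordering of the probabilities of all convex lower sets. We also obtain finite-sample false discovery rate control for overlapping groups, and answer in the negative a question about the ordering of $t$ copulas.

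## 1 Introduction

### 1.1 Background

A heavy-tailed combination test converts each p-value into a heavy-tailed score and rejects the global null when the scores have a large sum. The best-known examples are the harmonic mean p-value (Wilson, 2019) and the Cauchy combination test (Liu and Xie, 2020). Gui, Mao, Wang and Wang (2025), hereafter GMWW, proved that such tests are asymptotically valid under every MRV copula when $\gamma\le1$, and that $\gamma=1$ has the largest asymptotic power in this range. Chakraborty et al. (2025) showed that the weighted harmonic mean is the only homogeneous rule whose level is asymptotically exact throughout the MRV class.

These results let $\alpha\to0$ with the copula fixed, so they give no guarantee at the level actually used. A common remedy is to calibrate the statistic under independence (Wilson, 2019; Liu, Meng and Pillai, 2025). This can fail under Gaussian dependence (Goeman et al., 2019; Ota, 2026). Under tail dependence, Chen et al. (2024) give a finite-sample bound for certain Clayton copulas, and Liu (2026) gives second-order expansions for several families. Validity under arbitrary dependence costs the harmonic mean a factor of order $\log n$ (Vovk and Wang, 2020).

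Three questions remain. Can a test with $\gamma=1$ be exactly valid over a class containing all tail dependence structures? Is $\gamma=1$ best among all combination rules? And does the convex order of spectral measures, which GMWW use to compare limiting errors, say anything at a fixed level?

### 1.2 Our contributions

This paper answers these questions for extreme value copulas.

We first prove that the convex order of spectral measures is equivalent to an inequality between max-stable laws on all convex lower sets (Theorem 3.2). The main step is an identity that writes a difference of exact rejection probabilities as an average of differences of limiting errors.

It follows that tests calibrated under independence are valid at every level and in every dimension (Theorems 4.1 and 4.2). This covers overlapping minimum-$p$ tests, and multivariate $t$ statistics after an explicit marginal correction. It also covers the sufficiently small p-values of any MRV copula, up to a factor arbitrarily close to one.

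In the other direction, every monotone test that is valid on this class rejects only when a weighted harmonic mean test rejects at the same nominal level (Theorem 4.6). Finally, we prove false discovery rate control for the combine-then-Benjamini–Hochberg analysis used by GMWW (Theorem 4.7).

The closest comparisons of max-stable laws that we know concern orthants (Mao and Hu, 2015; Corradini and Strokorb, 2024) or limiting portfolio losses (Mainik and Rüschendorf, 2012). Theorem 4.1 is an analogue of the inequality of Šidák (1967), with sums in place of maxima. The lower bound in Theorem 4.2 extends to all extreme value copulas a stochastic dominance known under independence, negative dependence and some special positive dependence (Chen, Embrechts and Wang, 2025; Chen and Shneer, 2024; Chen et al., 2024). Our interpolation uses the classical perturbation formula for Poisson processes (Last and Penrose, 2017, Chapter 19).

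### 1.3 Notations

Inequalities between vectors and the maximum $\vee$ are coordinatewise. We write $\mathbf e_i$ for the unit vectors, $\mathbf 1$ for the all-one vector, $x^+=\max(x,0)$, and $\Delta=\{\boldsymbol\theta\ge\mathbf 0:\sum_i\theta_i=1\}$. A set $K\subset[0,\infty)^n$ is a *lower set* if $\mathbf 0\le\mathbf x\le\mathbf y\in K$ implies $\mathbf x\in K$. A unit Fréchet variable $X$ has distribution function $e^{-1/x}$. Put
$$g(x)=\frac1{1-e^{-1/x}},\qquad g(0)=1,$$
so that $1/g(X)$ is uniform. Since $g'(x)=(s/\sinh s)^2$ with $s=1/(2x)$, the function $g$ is increasing, convex and 1-Lipschitz.

## 2 Heavy-tailed combination test

Let $P_1,\dots,P_n$ be p-values for hypotheses whose intersection is to be tested.

**Definition 2.1 (Scores).** A *score* is a continuous non-increasing function $f:(0,1]\to\mathbb R$ with $f(0+)=\infty$. Write $\psi_f(x)=f(1/g(x))-f(1)$ for $x\ge0$. The score is *Fréchet-convex* if $\psi_f$ is convex. It is *star-shaped* if $\psi_f(\lambda x)\le\lambda\psi_f(x)$ for all $\lambda\in[0,1]$ and $x\ge0$.

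Every Fréchet-convex score is star-shaped. Convex transforms of a unit Fréchet variable also appear in Chen and Shneer (2024).

**Definition 2.2 (Calibrated combination test).** Given scores $f_1,\dots,f_n$, let $S=\sum_if_i(P_i)$. Let $S^\perp$ be the same statistic computed from independent uniform variables. The *calibrated p-value* $P_{\rm cal}$ is $\mathbb P(S^\perp\ge s)$ evaluated at $s=S$.

**Example 2.1 (Pareto tests and the harmonic mean).** For positive weights $\mathbf w\in\Delta$ and $0<\gamma\le1$, let
$$P^{(\gamma)}=\Big\{\sum_i(w_i/P_i)^{1/\gamma}\Big\}^{-\gamma},$$
and let $G_\gamma$ be its distribution function under independence. Then $P_{\rm cal}=G_\gamma(P^{(\gamma)})$. The scores are Fréchet-convex because $g^{1/\gamma}$ is convex. So are the weighted scores $\max(1,\omega_i/p)^{1/\gamma}$ of GMWW. The harmonic mean p-value is $P^{\rm HM}=P^{(1)}$, and we write $G=G_1$.

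**Example 2.2 (Floored Cauchy tests).** For $\pi/2\le c\le\pi$, the score $f(p)=\max\{c\cot(cp),1/2\}$ is star-shaped (Section S1.7). Up to scale, the endpoints $c=\pi$ and $c=\pi/2$ give the Cauchy and half-Cauchy scores with a floor.

## 3 Extreme value copula

### 3.1 Definition of extreme value copulas

A *spectral measure* is a Borel measure $H$ on $\Delta$ with $\int\theta_i\,dH=1$ for all $i$. Let $\mu_H$ be the image of $r^{-2}dr\,H(d\boldsymbol\theta)$ under $(r,\boldsymbol\theta)\mapsto r\boldsymbol\theta$. Let $\mathbf X^H$ be the coordinatewise maximum of a Poisson process with intensity $\mu_H$. These are exactly the max-stable vectors with unit Fréchet margins, and their copulas $C_H$ are the *extreme value copulas*. We write
$$U_i^H=1/g(X_i^H)$$
for the corresponding null p-values. Independence corresponds to $H_\perp=\sum_i\delta_{\mathbf e_i}$, and complete dependence to $H_\parallel=n\delta_{\mathbf 1/n}$.

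A copula $C$ is MRV with spectral measure $H$ if $C(u_1^{1/m},\dots,u_n^{1/m})^m\to C_H(\mathbf u)$. We use two standard facts (Beirlant et al., 2004, Chapter 8; Resnick, 2007, Chapter 6).

- **(F1)** Let $\mathbf Y=\mathbf X^H$, or let $Y_i=1/P_i$ where $\mathbf 1-\mathbf P$ follows an MRV copula with spectral measure $H$. Then $r\,\mathbb P(\|\mathbf Y\|_1>r,\ \mathbf Y/\|\mathbf Y\|_1\in\cdot)\to H$ weakly. Consequently $r\,\mathbb P(N(\mathbf Y)>r)\to\int N\,dH$ for every norm $N$.
- **(F2)** Let $\mathbf W^{(k)}$ be independent copies of $\mathbf W\ge\mathbf 0$ with $\mathbb EW_i=1$, and let $\Gamma_k$ be the arrival times of an independent unit Poisson process. Then $\max_k\mathbf W^{(k)}/\Gamma_k$ has the law of $\mathbf X^H$, where $\int\phi\,dH=\mathbb E\phi(\mathbf W)$ for continuous 1-homogeneous $\phi$. We call $\mathbf W$ a *generator* of $H$.

**Definition 3.1 (EV-bounded p-values).** A vector $\mathbf P$ is *EV-bounded* if, possibly after conditioning on a latent variable, it is stochastically at least as large as some $\mathbf U^H$.

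This class is closed under mixtures, subvectors, repetition of coordinates and concatenation of independent vectors.

**Remark 3.1.** Some restriction of the MRV class is necessary. Take any copula, and replace each p-value below $\delta$ by an independent uniform variable on $(0,\delta)$. The result is asymptotically independent, hence MRV, and is within total variation distance $n\delta$ of the original. So a test with level $\alpha$ under all MRV copulas has level $\alpha$ under all copulas.

### 3.2 Dependence ordering at a fixed level

Write $H_1\ge_{\rm cx}H_0$ if $\int\phi\,dH_1\ge\int\phi\,dH_0$ for every continuous convex $\phi$ on $\Delta$. Larger measures describe weaker dependence. Jensen's inequality gives $H_\perp\ge_{\rm cx}H\ge_{\rm cx}H_\parallel$ (GMWW, Section S3).

Let $K$ be a closed lower set, thought of as an acceptance region. For $\mathbf y\in K$ with positive coordinates, define
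$$K_{\mathbf y}=\{\mathbf v\ge\mathbf 0:\mathbf y\vee\mathbf v\in K\},\qquad N_{\mathbf y}(\mathbf v)=\inf\{s>0:\mathbf v/s\in K_{\mathbf y}\}.$$
The integral $\int N_{\mathbf y}\,dH$ equals $\mu_H(K_{\mathbf y}^c)$. It is the limiting scaled error of the homogeneous test that accepts on dilates of $K_{\mathbf y}$.

**Lemma 3.1.** *For spectral measures $H_0,H_1$, let $\mathbf X_s=\mathbf X^{(1-s)H_0+sH_1}$. For every closed lower set $K$,*
$$\mathbb P(\mathbf X_1\notin K)-\mathbb P(\mathbf X_0\notin K)=\int_0^1\mathbb E\Big[1\{\mathbf X_s\in K\}\int_\Delta N_{\mathbf X_s}\,d(H_1-H_0)\Big]ds.\tag{1}$$

**Theorem 3.2.** *The following are equivalent.*

1. $H_1\ge_{\rm cx}H_0$.
2. $\mathbb P(\mathbf X^{H_1}\in K)\le\mathbb P(\mathbf X^{H_0}\in K)$ *for every closed convex lower set $K$.*

Thus every continuous non-decreasing quasi-convex function of $\mathbf X^H$ becomes stochastically smaller as dependence increases in the convex order. This includes sums of Fréchet-convex scores, and maxima of any finite family of such sums.

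**Example 3.1 (Ordered families).** Take $W_i=V_i^a/\mathbb EV_i^a$ with $V_i>0$ independent and identically distributed. For two exponents $a>0$, these variables have equal means and quantile functions that cross once. So $W_i$, and by independence $\mathbf W$, increases in convex order with $a$. Unit Fréchet $V_i$ with $a<1$ give the logistic copulas. Exponential $V_i$ with $a=1/\theta$ give the limits of the survival Clayton copulas. Both families are therefore ordered.

GMWW (Section S3) ask whether the spectral measures of $t$ copulas are ordered by their correlations. They are not.

**Proposition 3.3.** *Let $n\ge3$ and $\nu>0$. Let $\Sigma$ differ from the identity only in $\Sigma_{12}=\Sigma_{21}\in(0,1)$. The spectral measures of the $t_\nu$ copulas with matrices $I$ and $\Sigma$ are incomparable in the convex order.*

Other pointwise-ordered models with incomparable spectral measures appear in arXiv:2612.44673.

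### 3.3 Examples of EV-bounded p-values

**Example 3.2 (Overlapping gene-set tests).** Let $U_j=1/g(Z_j)$ be independent uniform gene-level p-values, and let $A_1,\dots,A_n$ be arbitrary nonempty gene sets. The minimum-$p$ test of $A_i$ has p-value
$$P_i=1-\big(1-\min_{j\in A_i}U_j\big)^{|A_i|}=1/g\big(\max_{j\in A_i}Z_j/|A_i|\big).$$
So $\mathbf P$ has the law of some $\mathbf U^H$, whatever the overlaps. Bonferroni-adjusted set p-values are larger, and hence EV-bounded.

**Proposition 3.4.** *Let $\mathbf T$ be a centered multivariate $t$ vector with $\nu\ge2$ degrees of freedom and any correlation matrix. Let $k_\nu=\lim_{t\to\infty}t^\nu\mathbb P(T_1>t)$. Then the vector with coordinates*
$$\tilde P_i=1-\exp\{-k_\nu/(T_i^+)^\nu\}$$
*is EV-bounded, and so is its two-sided version $1-\exp(-2k_\nu/|T_i|^\nu)$. If $\mathbf 1-\mathbf P$ follows a survival Clayton copula with $0<\theta\le1$, the same holds for $\tilde P_i=1-\exp\{-(P_i^{-\theta}-1)^{-1/\theta}\}$.*

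In each case the ratio of the corrected p-value to the usual one tends to one as the latter tends to zero.

### 3.4 Connection with MRV copulas

**Proposition 3.5.** *Let $\mathbf 1-\mathbf P$ follow an MRV copula $C$, and let $\varepsilon>0$. There is $u_0=u_0(C,\varepsilon)>0$ such that the following vector is EV-bounded:*
$$P_i'=(1+\varepsilon)P_i\ \text{ if }P_i\le u_0,\qquad P_i'=1\ \text{ otherwise.}$$

## 4 Combination test under extreme value copula

### 4.1 Finite-sample validity

**Theorem 4.1.** *Suppose that the scores are star-shaped and that $\mathbf P$ is EV-bounded. Then, for every $n$ and every $\alpha\in(0,1)$,*
$$\mathbb P(P_{\rm cal}\le\alpha)\le\alpha.$$
*If the scores are strictly decreasing and $\mathbf P=\mathbf U^H$, equality holds if and only if $H=H_\perp$.*

For Pareto tests, the limiting bounds in Section 4.1 of GMWW have an exact counterpart.

**Theorem 4.2.** *Let $\mathbf P=\mathbf U^H$, $\gamma\le1$ and $\alpha\in(0,1)$. The error $\mathbb P(P^{(\gamma)}\le\alpha)$ is non-decreasing in $H$ for the convex order, and*
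$$\Big(\sum_iw_i^{1/\gamma}\Big)^\gamma\alpha\ \le\ \mathbb P(P^{(\gamma)}\le\alpha)\ \le\ G_\gamma(\alpha).$$
*The bounds are attained at $H_\parallel$ and $H_\perp$. For $\gamma=1$, all weights and all $u\in(0,1]$,*
$$G(u)\le B_n(u):=\frac{u}{\{1-u\log(en/u^2)\}^+}.\tag{2}$$

Hence $\min\{1,B_n(P^{\rm HM})\}$ is a closed-form valid p-value for all EV-bounded vectors. Part 3 of the next corollary recovers the asymptotic validity of the harmonic mean under MRV copulas.

**Corollary 4.3.**

1. *Reject the intersection hypothesis indexed by $I$ whenever $\sum_{i\in I}w_i/P_i\ge1/G^{-1}(\alpha)$. If the null p-values are EV-bounded, the familywise error rate over all $I$ is at most $\alpha$.*
2. *Take $m$ independent null vectors $\mathbf P^{[k]}$, with each $\mathbf 1-\mathbf P^{[k]}$ following the same MRV copula. Apply a calibrated Pareto test with $\gamma\le1$ to the adjusted minima $1-(1-\min_kP_i^{[k]})^m$. At every fixed level $\alpha$, the upper limit of its type-I error as $m\to\infty$ is at most $\alpha$.*
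3. *Let $\mathbf P$ consist of any number of independent blocks, each distributed as in Proposition 3.5. For all weights and all $\alpha<u_0$,*
$$\mathbb P(P^{\rm HM}\le\alpha)\le G\Big(\frac{(1+\varepsilon)\alpha}{1-\alpha/u_0}\Big).$$

The condition on the scores cannot be dropped. For a score with tail index $\gamma>1$, the limit formula of GMWW shows that the calibrated equal-weight test has error asymptotic to $n^{\gamma-1}\alpha$ under complete dependence. Having tail index one is not sufficient either.

**Proposition 4.4.** *There is a bivariate extreme value copula under which the original Cauchy combination test, which is exact under independence, has type-I error at least $\alpha+(1/36+o(1))\alpha^2$ as $\alpha\to0$.*

### 4.2 Finite-sample power

Consider the Type-B alternatives of GMWW, $P_i=(U_i^H)^{\beta_i}$ with $\beta_i\ge1$. Put $\alpha'=G^{-1}(\alpha)$.

**Corollary 4.5.** *The power of the calibrated harmonic mean test is non-decreasing in $H$ for the convex order. Its minimum over all $H$ is the solution $u$ of $\sum_iw_iu^{-\beta_i}=1/\alpha'$. The minimum power of the weighted Bonferroni test is $\max_i(w_i\alpha)^{1/\beta_i}$.*

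With equal weights and $k$ signals of strength $\beta$, the guaranteed power is thus at least $(k\alpha'/\alpha)^{1/\beta}$ times that of Bonferroni.

### 4.3 Comparison with all monotone tests

A rejection region is *monotone* if it is preserved when p-values decrease. A measurable rule $M:(0,1]^n\to[0,1]$ is *EV-valid* if $\mathbb P(M(\mathbf U^H)\le\alpha)\le\alpha$ for all $H$ and $\alpha$. No additivity, homogeneity or continuity is assumed.

**Theorem 4.6.**

1. *Let $A$ be a monotone rejection region with $\mathbb P(\mathbf U^H\in A)\le\alpha$ for all $H$, where $\alpha\in(0,1)$. There is $\mathbf w\in\Delta$ with $A\subset\{\mathbf p:\sum_iw_i/p_i\ge1/\alpha\}$. If $A$ is symmetric, the weights can be taken equal.*
2. *Every symmetric non-decreasing EV-valid rule $M$ satisfies $M\ge P^{\rm HM}$ at every point, where the harmonic mean has equal weights. Consequently,*
$$G(P^{\rm HM})\le\frac{M}{\{1-M\log(en/M^2)\}^+}.$$
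3. *The rule $G(P^{\rm HM})$ is admissible: a non-decreasing EV-valid rule that never exceeds it is equal to it.*

For example, let $n=100$. Whenever a competitor in part 2 reports $5\times10^{-4}$, the calibrated harmonic mean reports less than $5.06\times10^{-4}$.

The usual alternatives lack this property. At small equal p-values, Bonferroni exceeds $P^{\rm HM}$ by the factor $n$, and $P^{(\gamma)}$ exceeds it by $n^{1-\gamma}$. When $p_k\propto k$, the Simes p-value exceeds it by the factor $\sum_{k\le n}1/k$.

Theorem 4.6 is a finite-sample counterpart of the characterization of Chakraborty et al. (2025). It also parallels the essential domination of symmetric e-merging functions by the arithmetic mean (Vovk and Wang, 2021).

### 4.4 False discovery rate control

Suppose that $d$ base p-values have the form $P_j=\kappa_j(X_j^H)$, where each $\kappa_j$ is non-increasing and $\kappa_j\ge1/g$ for true nulls. This allows any extreme value copula and arbitrary non-null margins.

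Consider $m$ possibly overlapping groups of at most $n$ hypotheses each. Let $m_0$ of them contain only true nulls, and let $P_k^{\rm HM}$ be a weighted harmonic mean for group $k$.

**Theorem 4.7.** *Fix $b\ge3$ and put $c=2b+2+\log(bn)$. The Benjamini–Hochberg procedure at level $q\in(0,1)$, applied to*
$$Q_k=\min\Big\{1,\ \frac{(1+2/b)P_k^{\rm HM}}{(1-cP_k^{\rm HM})^+}\Big\},\qquad k=1,\dots,m,$$
*has false discovery rate at most $qm_0/m$.*

The correction does not depend on $m$. With $n=5$ and $b=100$, it increases every combined p-value below $10^{-4}$ by less than 5%.

## 5 Discussion

On the extreme value class, the recommendation $\gamma=1$ has a finite-sample justification. The harmonic mean is a pointwise lower bound for every valid symmetric monotone rule, and calibration under independence makes it valid. The relative gap between these two statements is $O(\alpha\log(n/\alpha))$ when this quantity is small.

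The results have limits. Gaussian copulas are covered only through Proposition 3.5 and Corollary 4.3, and the threshold $u_0$ depends on the copula. The correction in Proposition 3.4 becomes costly when $\nu$ is large. We have not determined whether the half-Cauchy test without a floor satisfies Theorem 4.1.

# Supplementary Information

## S1 Proofs of theoretical results

### S1.1 Proof of Lemma 3.1

For $\mathbf y\in K$ with positive coordinates, $K_{\mathbf y}$ is a closed lower set containing $[\mathbf 0,\mathbf y]$. So $r\boldsymbol\theta\notin K_{\mathbf y}$ exactly when $rN_{\mathbf y}(\boldsymbol\theta)>1$, and $N_{\mathbf y}(\boldsymbol\theta)\le\max_i\theta_i/y_i$. Hence
$$\mu_H(K_{\mathbf y}^c)=\int N_{\mathbf y}\,dH\le\sum_i1/y_i.\tag{3}$$

Fix $\varepsilon>0$ and put $\mathbf Y_s=\mathbf X_s\vee\varepsilon\mathbf 1$. Only Poisson points with $\|\boldsymbol\xi\|_1>\varepsilon$ affect $\mathbf Y_s$. Every spectral measure has mass $n$, so the number of these points is Poisson with mean $\Lambda=n/\varepsilon$ for all $s$. They are independent with law $\nu_s=(1-s)\nu_0+s\nu_1$, where $\Lambda\nu_j$ is the restriction of $\mu_{H_j}$. Therefore
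$$\mathbb P(\mathbf Y_s\in K)=\sum_{k\ge0}\frac{e^{-\Lambda}\Lambda^k}{k!}\int1_K(\varepsilon\mathbf 1\vee\boldsymbol\xi_1\vee\dots\vee\boldsymbol\xi_k)\,d\nu_s^{\otimes k}.$$
The $k$th integral is a polynomial in $s$ with derivative bounded by $k$ on $[0,1]$. Differentiating term by term gives
$$\begin{aligned}\frac d{ds}\mathbb P(\mathbf Y_s\in K)&=\Lambda\,\mathbb E\int1_K(\mathbf Y_s\vee\boldsymbol\xi)\,(\nu_1-\nu_0)(d\boldsymbol\xi)\\&=-\mathbb E\big[1\{\mathbf Y_s\in K\}(\mu_{H_1}-\mu_{H_0})(K_{\mathbf Y_s}^c)\big].\end{aligned}$$
For the second equality, the integrand vanishes if $\mathbf Y_s\notin K$. If $\mathbf Y_s\in K$, use that $\nu_1-\nu_0$ has total mass zero and that $K_{\mathbf Y_s}^c\subset\{\|\boldsymbol\xi\|_1>\varepsilon\}$.

Integrate over $s$ and let $\varepsilon\downarrow0$. Almost surely $\mathbf Y_s=\mathbf X_s$ for small $\varepsilon$. By (3), the integrand is bounded in absolute value by $\sum_i1/X_{s,i}$, which has mean $n$. Dominated convergence gives (1). ∎

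### S1.2 Proof of Theorem 3.2

Assume statement 1. If $K$ is a convex lower set, then $K_{\mathbf y}$ is convex, because
$$\mathbf y\vee\{\lambda\mathbf v+(1-\lambda)\mathbf v'\}\le\lambda(\mathbf y\vee\mathbf v)+(1-\lambda)(\mathbf y\vee\mathbf v').$$
Its gauge $N_{\mathbf y}$ is finite, monotone and sublinear, hence continuous and convex on $\Delta$. So the right side of (1) is non-negative.

Assume statement 2. For a monotone norm $N$, apply it to $K=\{N\le r\}$ and let $r\to\infty$. By (F1), $\int N\,dH_1\ge\int N\,dH_0$.

Every continuous convex function on $\Delta$ is a uniform limit of maxima of finitely many linear functions. Adding a large multiple of $\sum_i\theta_i$ makes all their coefficients positive, so that the maximum is a monotone norm on the orthant. This addition changes both integrals by the same amount. Statement 1 follows. ∎

### S1.3 Proofs of Propositions 3.3 and 3.4

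Let $V$ be a Gamma variable with shape $a$ and rate one, and put $D=V^a/\Gamma(a+1)$. A change of variables shows that $D$ has density $\exp\{-(\Gamma(a+1)x)^{1/a}\}$ on $(0,\infty)$.

With $a=\nu/2$, write $T_i=Z_i/\sqrt{V/a}$, where $\mathbf Z\sim N(\mathbf 0,\Sigma)$ is independent of $V$. For a constant $k>0$,
$$(T_i^+)^\nu/k=W_i/D,\qquad W_i=(Z_i^+)^\nu/\mathbb E(Z_1^+)^\nu.$$
The density of $D$ is at most one and tends to one at zero. Hence $r\,\mathbb P(\max_iv_iW_i/D>r)\to\mathbb E\max_iv_iW_i$ for $\mathbf v\ge\mathbf 0$. So $k=k_\nu$, and $\mathbf W$ generates the spectral measure of the $t$ copula.

*Proposition 3.3.* Under $\Sigma$, put
$$R(s,t)=\mathbb P(W_1>s,W_2>t)-\mathbb P(W_1>s)\mathbb P(W_2>t).$$
Bivariate normal quadrant probabilities increase strictly with the correlation, so $R>0$ on $(0,\infty)^2$. Passing from $I$ to $\Sigma$ changes $\mathbb E\max(W_1,W_2)$ by $-\iint R<0$.

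Next let $h(s)=\mathbb E(W_3-s)^+$. Its second derivative on $(0,\infty)$ is the positive density of $W_3$, and
$$h(x+y)=h(x)+h(y)-h(0)+\int_0^x\!\!\int_0^yh''(s+t)\,dt\,ds.$$
So $\mathbb E(W_3-W_1-W_2)^+=\mathbb Eh(W_1+W_2)$ changes by $\iint h''(s+t)R(s,t)\,ds\,dt>0$. The integrals of two continuous convex 1-homogeneous functions thus move in opposite directions.

*Proposition 3.4.* For $a=1$, $D$ is standard exponential. For $a>1$, its density crosses $e^{-x}$ once, from below, so $D$ is stochastically larger than $\Gamma_1$. Thus $\mathbf W/D$ is stochastically smaller than $\mathbf W^{(1)}/\Gamma_1\le\max_k\mathbf W^{(k)}/\Gamma_k$. By (F2), the vector $\tilde P_i=1/g(W_i/D)$ is EV-bounded.

For two-sided tests, use $|Z_i|$ in place of $Z_i^+$. For the Clayton model, take $a=1/\theta$ and write $P_i=(1+E_i/V)^{-a}$ with independent standard exponentials $E_i$. Then $(P_i^{-\theta}-1)^{1/\theta}=W_i/D$, where $W_i=E_i^a/\Gamma(a+1)$ has mean one. ∎

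### S1.4 Proof of Proposition 3.5

Let $Y_i=1/P_i$, let $H$ be the spectral measure of $C$, and put $\eta=\varepsilon/(n+1)$. Partition $\Delta$ into nonempty $H$-continuity sets $A_1,\dots,A_J$ of sup-norm diameter at most $\eta$. Let $\mathbf a_j$ be the coordinatewise supremum of $A_j$, and let $h_j=H(A_j)+\eta/J$. For every $i$,
$$\sum_jh_ja_{ji}\le\int(\theta_i+\eta)\,dH+\eta=1+\varepsilon.$$
With independent unit Fréchet variables $Z_j$, the vector $\mathbf X=\max_jh_jZ_j\mathbf a_j$ is max-stable with marginal scales at most $1+\varepsilon$. Rescaling its coordinates gives $\mathbf X\le(1+\varepsilon)\mathbf X^{H'}$ for some $H'$.

Let $R=\max_jh_jZ_j$, let $I$ be the maximizing index, and put $h=\sum_jh_j$. Then
$$\mathbb P(R>r,I=j)=(h_j/h)(1-e^{-h/r})\sim h_j/r.$$
Since $h_j>H(A_j)$, (F1) gives $r_0$ such that, for all $r\ge r_0$ and all $j$,
$$\mathbb P(\|\mathbf Y\|_1>r,\ \mathbf Y/\|\mathbf Y\|_1\in A_j)\le\mathbb P(R>r,I=j).$$
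On the event on the left, $\mathbf Y\le\|\mathbf Y\|_1\mathbf a_j$. So for every non-decreasing $\phi\ge0$ with $\phi(\mathbf 0)=0$,
$$\mathbb E\phi\big(\mathbf Y1\{\|\mathbf Y\|_1>r_0\}\big)\le\mathbb E\phi(R\mathbf a_I)\le\mathbb E\phi(\mathbf X).$$
By Strassen's theorem, we can couple the vectors so that $\mathbf Y1\{\|\mathbf Y\|_1>r_0\}\le(1+\varepsilon)\mathbf X^{H'}$.

Choose $u_0<\min\{1/r_0,1/(1+\varepsilon)\}$. If $P_i\le u_0$, then $U_i^{H'}\le1/X_i^{H'}\le(1+\varepsilon)P_i$. Hence $\mathbf P'\ge\mathbf U^{H'}$. ∎

### S1.5 Proof of Theorem 4.1

By conditioning and monotonicity, it suffices to treat $\mathbf P=\mathbf U^H$. After subtracting a constant, $S=\sum_i\psi_i(X_i^H)$ with $\psi_i=\psi_{f_i}$. Fix $t\ge0$ and let $K=\{\mathbf x:\sum_i\psi_i(x_i)\le t\}$. This set need not be convex, so we use Lemma 3.1 directly.

For $\mathbf y\in K$ with positive coordinates, put
$$\delta=t-\sum_i\psi_i(y_i),\qquad u_i(v)=\{\psi_i(v)-\psi_i(y_i)\}^+.$$
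Then $K_{\mathbf y}=\{\mathbf v:\sum_iu_i(v_i)\le\delta\}$. Let $b_i\in[y_i,\infty)$ be the largest $v$ with $u_i(v)\le\delta$. Thus $\psi_i(b_i)=\psi_i(y_i)+\delta$ and $N_{\mathbf y}(\mathbf e_i)=1/b_i$.

Given $\boldsymbol\theta\in\Delta$, put $\sigma=\sum_i\theta_i/b_i$ and $\lambda_i=\theta_i/(\sigma b_i)$, so that $\sum_i\lambda_i=1$. Star-shapedness gives
$$u_i(\theta_i/\sigma)=u_i(\lambda_ib_i)\le\{\lambda_i\delta-(1-\lambda_i)\psi_i(y_i)\}^+\le\lambda_i\delta.\tag{4}$$
Summing shows that $\boldsymbol\theta/\sigma\in K_{\mathbf y}$. Therefore $N_{\mathbf y}(\boldsymbol\theta)\le\sum_i\theta_iN_{\mathbf y}(\mathbf e_i)$, and
$$\int N_{\mathbf y}\,dH\le\sum_iN_{\mathbf y}(\mathbf e_i)=\int N_{\mathbf y}\,dH_\perp.\tag{5}$$
Lemma 3.1 with $H_0=H$ and $H_1=H_\perp$ gives $\mathbb P(S>t)\le\mathbb P(S^\perp>t)$ for all $t$. Since $P_{\rm cal}$ is a non-increasing function of $S$ and is valid under independence, it is valid under $H$.

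Now suppose that the scores are strictly decreasing. Write $\mathbf X^H=\max_kn\boldsymbol\Theta_k/\Gamma_k$, with $\boldsymbol\Theta_k$ independent of law $H/n$. Given the $\boldsymbol\Theta_k$ and the differences $\Gamma_k-\Gamma_1$, the statistic is strictly decreasing in $\Gamma_1$. So $S$ has no atoms. The test therefore rejects when $S\ge t$, for some $t>0$ with $\mathbb P(S^\perp>t)=\alpha$.

If $H\ne H_\perp$, then $H$ charges points that are not vertices of $\Delta$. At such a point some $\lambda_i$ lies in $(0,1)$, and the last inequality in (4) is strict whenever $\delta>0$. By continuity $N_{\mathbf y}(\boldsymbol\theta)<\sigma$, so (5) is strict. For $\mathbf y=\mathbf X_s$, the event $\delta>0$ has positive probability, because $\mathbb P(\mathbf X_s\le\varepsilon\mathbf 1)\ge e^{-n/\varepsilon}$. Thus (1) is strictly positive. ∎

### S1.6 Proofs of Theorem 4.2 and Corollaries 4.3 and 4.5

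Monotonicity and the two bounds in Theorem 4.2 follow from Theorem 3.2 and Example 2.1. Under $H_\parallel$, we have $P^{(\gamma)}=U/(\sum_iw_i^{1/\gamma})^\gamma$ for a single uniform $U$.

We prove (2). It is trivial for $u>1/2$, so let $T=1/u\ge2$. Let $Y,Y_1,Y_2,\dots$ be independent reciprocals of uniform variables. Direct integration gives, for $v,w>0$ and $\delta>v+w$,
$$\mathbb P(vY+wY_1>\delta)=\frac{v+w}\delta+\frac{vw}{\delta^2}\log\frac{(\delta-v)(\delta-w)}{vw}.$$
Suppose also that $\delta\le T$. Put $\rho=v/(v+w)$ and $L=\log\{T^2/(w(v+w))\}$. If $v+w\le1$, then $L\ge1$, so $\rho\log(1/\rho)\le1-\rho\le(1-\rho)L$. Hence, whenever $\delta>v+w+wL$,
$$\mathbb P(vY+wY_1>\delta)\le\frac{v+w}\delta\Big(1+\frac{w\rho\{L+\log(1/\rho)\}}\delta\Big)\le\frac{v+w}{\delta-wL}.$$
It follows that for every real $\delta\le T$,
$$\mathbb P(vY+wY_1>\delta)\le\mathbb P(wL+(v+w)Y>\delta),\tag{6}$$
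since the right side equals one in the remaining case.

Let $s_k=w_1+\dots+w_k$ and $d_k=\sum_{j\le k}w_j\log\{T^2/(w_js_j)\}$. We claim that
$$\mathbb P\Big(\sum_{j\le k}w_jY_j>t\Big)\le\mathbb P(d_k+s_kY>t)\qquad\text{for all }t\le T.$$
This holds for $k=1$ because $d_1\ge0$. For the inductive step, condition on $Y_k$, apply the claim at $t-w_kY_k$, and then use (6) with $\delta=t-d_{k-1}$.

Finally, $\sum_jw_j\log(1/w_j)\le\log n$ and $\sum_jw_j\log(1/s_j)\le\int_0^1\log(1/s)\,ds=1$. So $d_n\le\log(enT^2)$, and taking $t=T$ gives (2).

*Corollary 4.3.* For part 1, replace the non-null p-values by one. The resulting vector is EV-bounded, and any false rejection forces its harmonic mean to be at most $G^{-1}(\alpha)$.

For part 2, the adjusted minima converge in law to $\mathbf U^H$ by the definition of MRV. The rejection region is closed, so the portmanteau theorem and Theorem 4.1 apply.

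For part 3, the concatenated vector $\mathbf P'$ is EV-bounded, and $1/P_i\le1/u_0+(1+\varepsilon)/P_i'$ for every $i$. Apply Theorem 4.1 to $\mathbf P'$.

*Corollary 4.5.* The statistics $\sum_iw_ig(x_i)^{\beta_i}$ and $\max_iw_ig(x_i)^{\beta_i}$ are convex and increasing. By Theorem 3.2, both powers are monotone in $H$ and smallest at $H_\parallel$, where they take the stated values. ∎

### S1.7 Proofs of Example 2.2 and Proposition 4.4

*Example 2.2.* Put $\ell(p)=-\log(1-p)$. We must show that $\{f(p)-1/2\}\ell(p)$ is non-increasing. Where $f>1/2$, its derivative multiplied by $1-p$ is
$$c\cot(cp)-\tfrac12-c^2\csc^2(cp)(1-p)\ell(p).$$
We have $c\cot(cp)\le1/p-c^2p/3$ and $c^2\csc^2(cp)\ge p^{-2}$. Also,
$$(1-p)\ell(p)=p-\sum_{k\ge2}\frac{p^k}{k(k-1)}\ge p-\frac{p^2}2-\frac{p^3}2.$$
The expression is therefore at most $p(1/2-c^2/3)<0$.

*Proposition 4.4.* With independent unit Fréchet variables $Z_1,Z_2$, let
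$$X_1=\max(2Z_1,Z_2)/3,\qquad X_2=\max(Z_1,2Z_2)/3,\qquad\bar X=(X_1+X_2)/2.$$
The Cauchy score satisfies $\pi\cot(\pi/g(x))=x+1/2+O(1/x)$ as $x\to\infty$. Let $\alpha=1/g(t)$. Since $X_1/X_2\in[1/2,2]$, there is a constant $c_0$ such that, for large $t$, the test rejects whenever $\bar X\ge t':=t+c_0/t$.

Now $\bar X\ge Z:=\max(Z_1,Z_2)/2$, which is unit Fréchet, and $\mathbb P(Z\ge t')=\alpha+O(\alpha^3)$. Also $\bar X\ge(Z_1+Z_2)/3$, so the test rejects when both $Z_j$ lie in $[3t'/2,2t')$. This event is disjoint from $\{Z\ge t'\}$ and has probability $(1/36+o(1))\alpha^2$. ∎

### S1.8 Proof of Theorem 4.6

*Part 1.* Assume that $A$ is nonempty. Let $\tilde A=\{\mathbf x\ge\mathbf 0:(1/g(x_i))_i\in A\}$, which is an upper set, and define $t$ by $g(t)=1/\alpha$.

We claim that the convex hull of $\tilde A$ does not meet $(-\infty,t)^n$. Otherwise there are $\mathbf a_k\in\tilde A$, positive $\lambda_k$ with sum one, and $t'\in(0,t)$ such that $\sum_k\lambda_k\mathbf a_k\le t'\mathbf 1$. With independent unit Fréchet variables $Z_k$ and $Z_i'$, set
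$$X_i=\max_k\frac{\lambda_ka_{ki}}{t'}Z_k\ \vee\ \Big(1-\sum_k\frac{\lambda_ka_{ki}}{t'}\Big)Z_i'.$$
This vector is max-stable with unit Fréchet margins. If $Z_k\ge t'/\lambda_k$ for some $k$, then $\mathbf X\ge\mathbf a_k$ and the test rejects. That event has probability $1-e^{-1/t'}>\alpha$, a contradiction.

Separate the two convex sets by a hyperplane. Its normal is non-negative, because $(-\infty,t)^n$ is unbounded below in every coordinate. So there is $\mathbf w\in\Delta$ with $\mathbf w\cdot\mathbf a\ge t$ for all $\mathbf a\in\tilde A$. If $A$ is symmetric, averaging over permutations gives the same inequality with equal weights. By Jensen's inequality,
$$\sum_iw_ig(a_i)\ge g(\mathbf w\cdot\mathbf a)\ge1/\alpha.$$

*Part 2.* If $M(\mathbf p)<1$, apply part 1 to $\{M\le\alpha\}$ and let $\alpha\downarrow M(\mathbf p)$. If $M(\mathbf p)=1$, use $P^{\rm HM}\le1$. The displayed bound follows from monotonicity of $G$ and (2).

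*Part 3.* Under independence, $G(P^{\rm HM})$ has mean $1/2$, and a valid $M$ has mean at least $1/2$. So if $M\le G(P^{\rm HM})$, the two agree almost everywhere. Approach any $\mathbf p$ from below through points of agreement. Monotonicity of $M$ and continuity of $G(P^{\rm HM})$ give equality at $\mathbf p$. ∎

### S1.9 Proof of Theorem 4.7

Fix a null group with weights $\mathbf w$, and let $S(\mathbf x)=\sum_jw_jg(x_j)$. We first show that every measurable non-increasing function $\tau>0$ satisfies
$$\mathbb EF(\mathbf X^H)\le1+2/b,\qquad\text{where }F=\tau\,1\{S-c\ge\tau\}.\tag{7}$$

Call $z=\mathbf w\cdot\boldsymbol\xi$ the *size* of a Poisson point $\boldsymbol\xi$. Since $\int\mathbf w\cdot\boldsymbol\theta\,dH=1$, the points of positive size can be written $z\mathbf a$ with $\mathbf w\cdot\mathbf a=1$. Their intensity is $z^{-2}dz\,\Pi(d\mathbf a)$ for a probability measure $\Pi$. Let $Z$ be the largest size, and write $\mathbf X=\mathbf X^H$. Mecke's equation (Last and Penrose, 2017, Theorem 4.1), applied to the largest point, gives
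$$\mathbb EF(\mathbf X)=\mathbb E\int\Pi(d\mathbf a)\int_Z^\infty F(\mathbf X\vee z\mathbf a)\,z^{-2}dz.$$

Fix $\mathbf X$, $Z$ and $\mathbf a$. The set of $z>Z$ with $F(\mathbf X\vee z\mathbf a)>0$ is empty or a half-line with endpoint $z_0\ge Z$. Since $g$ is 1-Lipschitz, for $z>z'>z_0$ we have
$$\tau(\mathbf X\vee z\mathbf a)\le\tau(\mathbf X\vee z'\mathbf a)\le S(\mathbf X)+z'-c.$$
Letting $z'\downarrow z_0$ bounds the inner integral by $1+(S(\mathbf X)-c)^+/Z$. Apply Mecke's equation again, using $1/Z=\int_Z^\infty z^{-2}dz$. This gives
$$\mathbb EF(\mathbf X)\le1+\mathbb E(S(\mathbf X')-c)^+,$$
where $\mathbf X'$ is the maximum of all points except the largest.

Since $g(x)\le2+(x-1)^+$, we have $S(\mathbf X')\le2+V+V'$. Here $V$ is the sum of $\sum_jw_j(\xi_j-1)^+$ over points of size at most $b$. The variable $V'$ is the sum of the sizes exceeding $b$, omitting the largest. First,
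$$\mathbb EV'=\int_b^\infty z(1-e^{-1/z})z^{-2}dz\le1/b.$$

Each coordinate $\xi_j$ has intensity $x^{-2}dx$, and a point of size at most $b$ has $w_j\xi_j\le b$. So
$$\mathbb EV\le\sum_jw_j\log(b/w_j)\le\log(bn).$$
Each term of $V$ is at most the size of its point. With $\lambda=(\log b)/b$, Campbell's formula therefore gives
$$\log\mathbb Ee^{\lambda(V-\mathbb EV)}\le\int_0^b\frac{e^{\lambda z}-1-\lambda z}{z^2}\,dz\le\frac{e^{\lambda b}-1-\lambda b}{b}\le1.$$
Using $x^+\le e^{\lambda x-1}/\lambda$, we obtain $\mathbb E(V-\mathbb EV-2b)^+\le1/(b\log b)\le1/b$. By the choice of $c$,
$$(S(\mathbf X')-c)^+\le(V-\mathbb EV-2b)^++V',$$
which proves (7).

The remaining reduction is standard (Blanchard and Roquain, 2008). The number $R$ of rejections is a non-decreasing function of $\mathbf X$. Put $\tau=(1+2/b)m/\{q(R\vee1)\}$. If the null group $k$ is rejected, then $Q_k\le qR/m<1$. Since $1/P_k^{\rm HM}\le S(\mathbf X)$, this implies $S(\mathbf X)-c\ge\tau$. By (7),
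$$\mathbb E\,\frac{1\{k\text{ rejected}\}}{R\vee1}\le\frac{q}{(1+2/b)m}\,\mathbb EF(\mathbf X)\le\frac qm.$$
Summing over the $m_0$ null groups completes the proof. ∎
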